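# The Price of Autonomy: Sharp Depth–Lipschitz Trade-offs for AUTM Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An AUTM map is the time-one map of a scalar equation $v'=g(v,t)$. Cai, Ji, He, Ye and Xi suggested that the dependence on $t$ can be dropped, and their experiments stack layers with autonomous integrands. We ask what this costs in the Lipschitz constant of the integrand, and how much of the cost is recovered by depth. With Lipschitz budget $\Lambda$, time-dependent integrands approximate every increasing homeomorphism of $[0,1]$ with $L^1$ error of order $e^{-\Lambda}$. We prove that the worst-case error of $k$ autonomous layers has order exactly $\Lambda^{-k}$. Uniformly in both parameters, the error is $\exp(-\Theta(\min\{\Lambda,k\log\Lambda\}))$, so an exponential rate returns at depth $\Theta(\Lambda/\log\Lambda)$ and no sooner. For $C^{1,\alpha}$ targets, convergence in depth is doubly exponential. For $C^{1,1}$ targets one layer is exact, with an explicit integrand and a sharp linear bound on its Lipschitz constant.

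## 1 Introduction

Many normalizing flows are assembled from increasing maps of one variable. The Atomic Unrestricted Time Machine (AUTM) of Cai et al. [1] produces such a map by solving a scalar differential equation, in the spirit of neural ODEs [2]. Monotonicity is automatic, and the inverse is obtained by reversing time. Beyond continuity in time, the integrand only has to be Lipschitz in the state.

The model allows the integrand to depend on time, but this freedom is not used in practice. Remark 1 of [1] anticipates that autonomous integrands approximate well, and the density estimation experiments there compose five or ten autonomous layers. Qualitatively, the remark is supported by classical results: every increasing homeomorphism of an interval embeds in a continuous flow [3].

Such results do not control the Lipschitz constant of the integrand. That constant governs the step size of an explicit solver and the conditioning of the map. Once it is counted, autonomous and time-dependent integrands behave very differently, and the number of layers determines the rate.

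**Contributions.** We quantify this trade-off for unrestricted Lipschitz integrands.

- **Exact representation.** A diffeomorphism of $[0,1]$ with $K$-Lipschitz log-derivative is one autonomous layer with a $K$-Lipschitz integrand. The constant is optimal.
- **One power per layer.** For general increasing maps, and already for bi-Lipschitz ones, $k$ layers have worst-case error of order $\Lambda^{-k}$.
- **Optimal depth.** At a budget of order $\log(1/\varepsilon)$, which time-dependent integrands also need, the depth required for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.
- **Smooth targets.** For $C^{1,\alpha}$ targets and a bounded Lipschitz constant per layer, the required depth is $\Theta(\log\log(1/\varepsilon))$.

## 2 Background

### 2.1 AUTM maps and Lipschitz budgets

The AUTM map with integrand $g$ is
$$x\mapsto v(1),\qquad v(t)=x+\int_0^t g(v(s),s)\,ds .$$
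Let $\mathcal Q_\infty(\Lambda)$ be the set of these maps with $g$ piecewise continuous in $t$ and $\int_0^1\operatorname{Lip}(g(\cdot,t))\,dt\le\Lambda$. By Grönwall's inequality, their difference quotients lie in $[e^{-\Lambda},e^{\Lambda}]$.

For a Lipschitz function $g:\mathbb R\to\mathbb R$, write $\Phi_g$ for the time-one map of $v'=g(v)$. We call it an *autonomous layer*, and set
$$\mathcal Q_k(\Lambda)=\Big\{\Phi_{g_k}\circ\cdots\circ\Phi_{g_1}:\ \sum_{j=1}^k\operatorname{Lip}(g_j)\le\Lambda\Big\}.$$
Equivalently, these are the maps in $\mathcal Q_\infty(\Lambda)$ whose integrand is piecewise constant in time with at most $k$ pieces.

### 2.2 Targets and errors

Let $\mathcal M$ be the set of increasing homeomorphisms of $[0,1]$. For $0\le\alpha\le1$, let $\mathcal M^\alpha$ consist of the $C^1$ diffeomorphisms $q\in\mathcal M$ with
$$|\log q'(x)-\log q'(y)|\le|x-y|^\alpha\qquad(x\ne y).$$
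In particular, $\mathcal M^0$ is a class of uniformly bi-Lipschitz maps. With norms taken on $[0,1]$, define
$$E_k(\Lambda)=\sup_{q\in\mathcal M}\ \inf_{h\in\mathcal Q_k(\Lambda)}\|h-q\|_1,\qquad E_k^\alpha(\Lambda)=\sup_{q\in\mathcal M^\alpha}\ \inf_{h\in\mathcal Q_k(\Lambda)}\|h-q\|_\infty .$$
The quantity $\|h-q\|_1$ is the Wasserstein-1 distance between the laws that $h$ and $q$ generate from a uniform variable.

The time-dependent benchmark is elementary (Appendix A.2). For $\Lambda\ge1$,
$$\tfrac14e^{-\Lambda}\le E_\infty(\Lambda)\le e^{-\Lambda},\qquad E_\infty^\alpha(\Lambda)=0. \tag{1}$$

**Table 1.** Order of the worst-case error as $\Lambda\to\infty$.

| Targets | Norm | Time-dependent | One layer | $k$ layers |
|---|---|---|---|---|
| $\mathcal M$ | $L^1$ | $e^{-\Lambda}$ | $\Lambda^{-1}$ | $\Lambda^{-k}$ |
| $\mathcal M^0$ | sup | $0$ | $\Lambda^{-1}$ | $\Lambda^{-k}$ |
| $\mathcal M^\alpha$, $0<\alpha<1$ | sup | $0$ | $\Lambda^{-(1+\alpha)/(1-\alpha)}$ | $\Lambda^{-\exp(\Theta(k))}$ |
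| $\mathcal M^1$ | sup | $0$ | $0$ | $0$ |

Throughout, $c$ and $C$ are positive absolute constants.

## 3 Autonomous AUTM layers

The question of this paper is the following. *How well can a stack of autonomous layers replace a time-dependent integrand with the same Lipschitz budget?* We first describe the three mechanisms behind the answer informally.

**An explicit integrand.** Let $f$ be an increasing diffeomorphism of a compact interval, and let $U$ be a component of $\{f\neq\mathrm{id}\}$. Writing $f^n$ for the iterates of $f$, put
$$g(x)=\frac{\operatorname{sign}(f(x)-x)\,|U|}{\sum_{n\in\mathbb Z}(f^n)'(x)},\qquad x\in U, \tag{2}$$
and let $g=0$ outside these components. The iterates of the interval between $x$ and $f(x)$ tile $U$, so the travel time from $x$ to $f(x)$ is one. Individual iterates may be exponentially distorted, but this distortion cancels when (2) is differentiated.

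**One band of scales per layer.** Suppose that a layer with Lipschitz constant $\lambda$ displaces points by about $\delta$. It is nearly the identity at scales far above $\delta$, and nearly affine at scales far below $\delta/\lambda$. It can therefore shape only a band of scales of ratio about $\lambda$, and $k$ layers should reach resolution $\Lambda^{-k}$. The difficulty is that earlier layers can distort the coordinate seen by later ones by factors as large as $e^\Lambda$. Our lower bound uses travel times, which are unaffected by changes of coordinate.

**Sharing layers between scales.** When many layers are available, $M$ interpolation points can be moved one at a time. Each gap between them is then disturbed only twice. During all other layers it is free to work on its own finer scales. This is the source of the factor $\log\log(1/\varepsilon)$ in the optimal depth.

## 4 Optimal rates of autonomous AUTM flows

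All theorems are proved in Appendix A. We begin with the targets for which autonomy costs nothing in accuracy.

**Theorem 1 (Exact representation).** *Let $f$ be an increasing $C^1$ diffeomorphism of a compact interval $J$ such that $\log f'$ is $K$-Lipschitz. Then $f=\Phi_g$ on $J$ for the integrand (2), and*
$$\operatorname{Lip}(g)\le K|J| .$$
*No bound $aK|J|$ with $a<1$ holds in general, whichever integrand is used.*

*Moreover, let $\pi_0,\pi_1$ be positive probability densities on $J$ whose logarithms are $K_0$- and $K_1$-Lipschitz. Then some $\Phi_g$ with $\operatorname{Lip}(g)\le(K_0+K_1)|J|$ transports $\pi_0$ exactly to $\pi_1$.*

Without regularity, each layer contributes exactly one power of the budget.

**Theorem 2 (Fixed depth).** *For all $k\ge1$ and $\Lambda\ge1$,*
$$\Big(\frac{c}{k^5\Lambda}\Big)^{k}\le E_k(\Lambda)\le\Big(\frac{160\,k^2}{\Lambda}\Big)^{k}.$$
*The lower bound already holds for targets in $\mathcal M^0$.*

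Thus the budget needed for accuracy $\varepsilon$ at depth $k$ is of order $\varepsilon^{-1/k}$. The next theorem covers all depths at once.

**Theorem 3 (Arbitrary depth).** *There is an absolute constant $\Lambda_0$ such that, for all $k\ge1$ and $\Lambda\ge\Lambda_0$,*
$$c\min\{\Lambda,\,k\log\Lambda\}\le\log\frac1{E_k(\Lambda)}\le C\min\{\Lambda,\,k\log\Lambda\}.$$

By (1), no integrand reaches accuracy $\varepsilon$ on all of $\mathcal M$ with a budget below $\log(1/\varepsilon)-\log4$. Take $\Lambda=A\log(1/\varepsilon)$ with any sufficiently large constant $A$. Theorem 3 says that the least sufficient number of autonomous layers is then
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

**Theorem 4 (Hölder targets).** *Let $0\le\alpha<1$, $\beta=\frac1{1-\alpha}$ and $\gamma=\frac{1+\alpha}{1-\alpha}$. For all $k\ge1$ and $\Lambda\ge1$,*
$$\Big(\frac c{k^3\Lambda}\Big)^{\gamma+\gamma^2+\dots+\gamma^k}\le E_k^\alpha(\Lambda)\le\Big(\frac{Ck}{\Lambda}\Big)^{(1+\alpha)(\beta+\beta^2+\dots+\beta^k)} .$$

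The two exponents agree when $\alpha=0$ and when $k=1$. For $0<\alpha<1$, take $\Lambda=\lambda k$ with a fixed $\lambda\ge2C$. The least depth giving accuracy $\varepsilon$ then lies between
$$(1-o(1))\frac{\log\log(1/\varepsilon)}{\log\gamma}\quad\text{and}\quad(1+o(1))\frac{\log\log(1/\varepsilon)}{\log\beta}.$$
Since $\beta\le\gamma\le\beta^2$, these differ asymptotically by a factor of at most two.

*Remark 1.* The lower bounds hold for every parametrization of the integrands, including the three-parameter families of [1]. For polynomial integrands, the Lipschitz constant is measured on the interval visited by the trajectories. The upper bounds use general Lipschitz integrands and do not count parameters.

*Remark 2.* The approximants in the universality proof of [1] solve $v'(t)=\phi(v(te^{-1/s}))-v(te^{-1/s})$. This equation has a proportional delay, which rescaling time does not remove. We do not use that construction. Theorem 2 with $k=1$ gives density on $[0,1]$ using ordinary autonomous equations. The convergence is also uniform, because our approximants are increasing and fix both endpoints.

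## 5 Related work

**Embedding maps in flows.** Fort [3] treated continuous flows. Szekeres [4] and Kopell [5] developed the theory of $C^1$ generating fields on a half-open interval. On a closed interval, the Mather invariant obstructs the existence of a $C^1$ field even for smooth maps; see [6].

For $C^{1,1}$ maps, the existence of some Lipschitz field can be extracted from the classical distortion estimate along orbits, with a constant exponential in $K|J|$. What is new in Theorem 1 is the sharp linear bound. The sum in (2) is related to Herman's averaging of iterates [7] and to the usual construction of invariant measures for dissipative maps.

**Autonomous transport.** The closest work is by De Nitti and Fernández-Real [8], who realize monotone transport maps as autonomous flows. Their Theorem 2.2 gives a locally Lipschitz field when the densities are Lipschitz and differ on the boundary of the fixed-point set. Their Theorem B gives approximate transport by a Lipschitz field, without a rate. For densities with a common compact support, Theorem 1 removes the condition at fixed points. Theorem 2 supplies the optimal worst-case rate from a uniform base, for any fixed number of flows.

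**Approximation rates for flows.** Li, Lin and Shen [9] and Cheng, Li, Lin and Shen [10] study the time needed to approximate a map with a given family of fields. For ReLU fields on an interval, [10] identifies this time with the total variation of the log-derivative. The number of switches is unlimited there. Switch counts for neural fields of prescribed width appear in [11, 12]. Our lower bounds allow arbitrary width.

**Other results.** Rouhvarzi and Kratsios [13] study compositions of boundedly many autonomous flows. Together with Liu, Lü and Zuazua [14], they give topological obstructions for a single flow. No such obstruction exists for increasing maps of an interval, where the limitation is quantitative. The lower bound in (1) is in the spirit of known limits of bi-Lipschitz flows [15]. Our hard targets are Weierstrass-type sums. Oscillating targets also underlie Telgarsky's depth separations [16], whose proofs count oscillations instead of travel times.

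## 6 Summary

Removing time from an AUTM integrand turns an exponential rate in the Lipschitz budget into a rate of order $1/\Lambda$. Each further layer recovers one power of $\Lambda$, and about $\Lambda/\log\Lambda$ layers recover an exponential rate. Hölder regularity of the derivative makes convergence in depth doubly exponential, and Lipschitz regularity makes one layer exact.

Three points remain open. The factors $k^{O(k)}$ in Theorem 2 are not matched. The exponents in Theorem 4 differ when $k\ge2$ and $\alpha>0$. Finally, our lower bounds concern scalar maps, and do not address architectures that route information through other coordinates.

## Appendix A. Proofs

### A.1 Weights and the proof of Theorem 1

An increasing $C^1$ diffeomorphism $p:I\to J$ between compact intervals is *regular* if $\log p'$ is Lipschitz. Put $N_p=(\log p')'$.

A *weight* on $I$ is a positive Lipschitz function $w$ with $|w'|\le w^2$ almost everywhere. Equivalently, $1/w$ is positive and 1-Lipschitz. The push-forward $p_*w=(w/p')\circ p^{-1}$ has the same integral as $w$.

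A weight $w$ is *admissible* for $p$ if $p_*w$ is also a weight. Differentiation shows that this means
$$|w'-wN_p|\le w^2\quad\text{a.e.} \tag{3}$$
We say that $p$ has *cost at most* $\lambda$ if it has an admissible weight with integral at most $\lambda$.

**Lemma 1.**

(a) *A sum of two weights is a weight.*

(b) *If $w$ is admissible for $p$ and $u$ is any weight on $I$, then $w+u$ is admissible for $p$.*

(c) *A cost bound is preserved by inversion, restriction and affine changes of the source or target. Cost bounds add under composition. If $\log p'$ is $K$-Lipschitz with $K>0$, the constant weight $K$ is admissible.*

*Proof.* Part (a) follows from $w^2+u^2\le(w+u)^2$. For (b), inequality (3) and $|w'|\le w^2$ give $|N_p|\le2w$. Hence
$$|(w+u)'-(w+u)N_p|\le w^2+u^2+2wu=(w+u)^2 .$$

In (c), only composition needs an argument. Let $w_i$ be admissible for $p_i$. By (b), the weight $W=(p_1)_*w_1+w_2$ is admissible for both $p_1^{-1}$ and $p_2$. So $(p_1^{-1})_*W$ is admissible for $p_2\circ p_1$, and its integral is $\int w_1+\int w_2$. ∎

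**Lemma 2.** *If a regular map $f:J\to J$ has cost at most $\lambda$, then $f=\Phi_g$ on $J$ for some $g$ that vanishes off the interior of $J$ and has $\operatorname{Lip}(g)\le\lambda$.*

*Proof.* Let $w$ be admissible with $\int w\le\lambda$, and put $w_n=(f^n)_*w$ for $n\in\mathbb Z$. Then $w_0$ is admissible for $f$, and $w_1$ is admissible for $f^{-1}$. The partial sums
$$u_n=w_1+\dots+w_n,\qquad v_n=w_0+w_{-1}+\dots+w_{-n}$$
satisfy
$$u_{n+1}=f_*(w_0+u_n),\qquad v_{n+1}=(f^{-1})_*(w_1+v_n).$$
By Lemma 1(b) and induction, all $u_n$ and $v_n$ are weights. Therefore $1/(u_n+v_n)$ is a decreasing sequence of 1-Lipschitz functions. Its limit $G=1/\sum_{n\in\mathbb Z}w_n$ is nonnegative and 1-Lipschitz.

At a fixed point $x$, we have $w_n(x)=w(x)f'(x)^{-n}$, so $G(x)=0$. Now let $U$ be a component of $\{f\ne\mathrm{id}\}$. For $x\in U$, let $I_x$ be the interval between $x$ and $f(x)$. Its iterates tile $U$, so monotone convergence gives
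$$\int_{I_x}\frac{dv}{G(v)}=\int_Uw=:m_U\le\lambda .$$
If $G(x)$ were zero, the Lipschitz bound would make this integral diverge. Thus $G>0$ on $U$.

Set $g=\operatorname{sign}(f-\mathrm{id})\,m_UG$ on each $U$, and $g=0$ elsewhere. Since $G$ vanishes at the ends of every $U$, the function $g$ is $\lambda$-Lipschitz. On $U$ we have $\int_x^{f(x)}dv/g(v)=1$, which says that $\Phi_g(x)=f(x)$. ∎

Applying Lemmas 1 and 2 on each piece of a partition gives the following principle.

**Gluing.** *Suppose that $p,\tilde p\in\mathcal M$ agree at the points of a finite partition of $[0,1]$, and that both are regular with cost at most $\lambda$ on every piece. Then $\tilde p\circ p^{-1}=\Phi_g$ on $[0,1]$ with $\operatorname{Lip}(g)\le2\lambda$.*

**Proof of Theorem 1.** The case $K=0$ is trivial. Otherwise take $w\equiv K$ in Lemma 2. The resulting integrand is (2).

For optimality, let $f(x)=(e^{Kx}-1)/(e^K-1)$ on $[0,1]$. By Grönwall's inequality, any integrand representing $f$ has
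$$\operatorname{Lip}(g)\ge-\log f'(0)=\log\frac{e^K-1}{K},$$
which is asymptotic to $K$ as $K\to\infty$.

Finally, the distribution function $F_i$ of $\pi_i$ is affine or has cost at most $K_i|J|$. Apply Lemmas 1 and 2 to $F_1^{-1}\circ F_0$. ∎

### A.2 Regularization, interpolation and boxes

**Lemma 3.** *For $q\in\mathcal M$ and $0<\varepsilon\le\frac12$, there is $\tilde q\in\mathcal M$ with difference quotients in $[\varepsilon,1/\varepsilon]$ and $\|q-\tilde q\|_1\le\varepsilon$.*

*Proof.* Transform the graph of $q$ by
$$(x,y)\mapsto\big((1-\varepsilon)x+\varepsilon y,\ \varepsilon x+(1-\varepsilon)y\big).$$
The image is the graph of a map $\tilde q$ with the required quotients. In the coordinates $s=x+y$ and $d=y-x$, the graph of $q$ is a function with $|d(s)|\le\min(s,2-s)$. The transformation multiplies it by $1-2\varepsilon$. The area between the two graphs is therefore $\frac12\int_0^22\varepsilon|d(s)|\,ds\le\varepsilon$. ∎

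**Proof of (1).** Suppose that $q\in\mathcal M$ is bi-Lipschitz with $|\log q'|\le\Lambda$. Put
$$q_t(x)=\int_0^xq'(s)^t\,ds,\qquad g(q_t(x),t)=\partial_tq_t(x),$$
and extend $g(\cdot,t)$ by constants. Then
$$|\partial_tq_t(x)-\partial_tq_t(y)|\le\Lambda|q_t(x)-q_t(y)|,$$
so $q$ is represented exactly in $\mathcal Q_\infty(\Lambda)$. This covers $\mathcal M^\alpha$, where $|\log q'|\le1$. Together with Lemma 3, it also gives $E_\infty(\Lambda)\le e^{-\Lambda}$.

Conversely, every $h\in\mathcal Q_\infty(\Lambda)$ satisfies $h(x+\frac12)-h(x)\ge\frac12e^{-\Lambda}$. Hence $\|h\|_1\ge\frac14e^{-\Lambda}$, whereas the targets $x^n$ tend to zero in $L^1$. ∎

**Lemma 4.** *Let $x_0<\dots<x_m$ and $y_0<\dots<y_m$ have successive gaps $a_i$ and $b_i$. Put*
$$R_i=\max\{a_i/a_l,\ b_i/b_l:\ |l-i|\le1,\ 1\le l\le m\}.$$
*There is a regular map $p$ with $p(x_i)=y_i$ and cost at most $2\sum_i\log(1+R_i)$.*

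*Proof.* Put $t_i=2\log(1+R_i)$ and $s_i=t_1+\dots+t_i$. We construct $X:[0,s_m]\to[x_0,x_m]$ with $X(s_i)=x_i$ and $\log X'$ 1-Lipschitz.

Prescribe $X'(s_i)=\xi_i:=\frac12\min(a_i,a_{i+1})$, where $a_0=a_1$ and $a_{m+1}=a_m$. Both $\xi_{i-1}$ and $\xi_i$ lie in $[a_i/(2R_i),a_i/2]$, so their logarithms differ by at most $t_i$. On $[0,t_i]$, the functions
$$\max\{\xi_{i-1}e^{-s},\ \xi_ie^{s-t_i}\},\qquad\min\{\xi_{i-1}e^{s},\ \xi_ie^{t_i-s}\}$$
therefore have these end values and 1-Lipschitz logarithms. The first has integral at most $\xi_{i-1}+\xi_i\le a_i$. The second has integral at least $(a_i/R_i)(e^{t_i/2}-1)=a_i$. Some weighted geometric mean of them has integral $a_i$, and we use it for $X'$ on $[s_{i-1},s_i]$.

Construct $Y$ from the $y_i$ in the same way. The constant weight $1$ is admissible for $X$ and $Y$. Thus $X_*1$, whose integral is $s_m$, is admissible for $p=Y\circ X^{-1}$. ∎

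A *box* of $q\in\mathcal M$ is a rectangle $I\times q(I)$, with *base* $I$. Rescaling a box to the unit square turns $q|_I$ into a member of $\mathcal M$, the *normalized target*. If an increasing map agrees with $q$ at the points of a partition, its $L^1$ error is at most the total area of the corresponding boxes.

**Greedy boxes.** Fix $0<r\le1$ and put $x_0=0$. As long as possible, let $x_i\le1$ be the first point with
$$x_i-x_{i-1}\ge r\quad\text{and}\quad q(x_i)-q(x_{i-1})\ge r .$$
This produces $m$ boxes, with $1\le m\le1/r$, each having shorter side exactly $r$. Their longer sides sum to at most $2$, so their total area is at most $2r$. The *remainder* is the possibly degenerate box over $[x_m,1]$. Its shorter side is less than $r$.

### A.3 Lower bounds

Fix $h=f_k\circ\dots\circ f_1$ with $f_j=\Phi_{g_j}$ and $\lambda_j=\operatorname{Lip}(g_j)$. Put $h_j=f_j\circ\dots\circ f_1$ and $h_0=\mathrm{id}$. The travel time of layer $j$, read in the input coordinate, is the measure
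$$\mu_j(I)=\int_{h_{j-1}(I)}\frac{dv}{|g_j(v)|}\in[0,\infty].$$
For a compact interval $I$, let $I^t$ be obtained by removing length $t$ from each end.

**Lemma 5.** *Let $S\subset\{1,\dots,k\}$ and $\delta,\eta>0$. Assume that*

(i) *$\mu_j(I)<\infty$ for $j\in S$, and $\sum_{j\in S}\lambda_j\mu_j(I)\le\eta$;*

(ii) *$\mu_j(J)>1$ for every $j\notin S$ and every interval $J\subset I$ of length $\delta$.*

*If $\ell>2k\delta$ and $x\pm\ell\in I^{3k\delta}$, then*
$$\frac{h(x)-h(x-\ell)}{h(x+\ell)-h(x)}\le e^{2\eta}\,\frac{\ell+2k\delta}{\ell-2k\delta}.$$

*Proof.* Let $j\in S$ and $V=h_{j-1}(I)$. Finite travel time implies that $g_j$ has no zero on $V$. There we have $f_j'=(g_j\circ f_j)/g_j$. The intervals $V$ and $f_j(V)$ have the same travel time $\mu_j(I)$, so $\log|g_j|$ oscillates by at most $\lambda_j\mu_j(I)$ on each. Consequently
$$\operatorname{osc}_{h_{j-1}(I)}\log f_j'\le2\lambda_j\mu_j(I). \tag{4}$$

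For $j\notin S$, put $\tilde f_j=h_{j-1}^{-1}\circ f_j\circ h_{j-1}$. If $\tilde f_j(y)\ne y$, the interval between these two points has $\mu_j$-measure one. By (ii), $\tilde f_j$ moves each point of $I^\delta$ by less than $\delta$.

We now factor $h_j=A_j\circ B_j$. Start with $A_0=B_0=\mathrm{id}$, and define
$$(A_j,B_j)=\begin{cases}(f_j\circ A_{j-1},\ B_{j-1}),&j\in S,\\ (A_{j-1},\ B_{j-1}\circ\tilde f_j),&j\notin S.\end{cases}$$
The second case is valid because $h_j=h_{j-1}\circ\tilde f_j$.

Each $B_j$ is a composition of at most $k$ maps $\tilde f_i$. It therefore moves points of $I^{k\delta}$ by at most $k\delta$. Hence $B_j(I)\supset I^{2k\delta}$, and so $A_j(I^{2k\delta})\subset h_j(I)$.

By (4) and the chain rule, $\log A_k'$ oscillates by at most $2\eta$ on $I^{2k\delta}$. The map $B_k$ sends $x-\ell$, $x$ and $x+\ell$ into this interval, with gaps between $\ell-2k\delta$ and $\ell+2k\delta$. The mean value theorem finishes the proof. ∎

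**Lemma 6.** *Let $0\le\alpha<1$, $k\ge1$ and $\Lambda\ge1$. There is $q\in\mathcal M^\alpha$ such that every $h\in\mathcal Q_k(\Lambda)$ satisfies*
$$\|h-q\|_\infty\ge\big(c/(k^3\Lambda)\big)^{\gamma+\dots+\gamma^k}.$$
*If $\alpha=0$, then also $\|h-q\|_1\ge\big(c/(k^5\Lambda)\big)^k$.*

*Proof.* **The target.** Put
$$\theta=\frac1{10(k+1)},\qquad R=\frac{32000\,k\Lambda}{\theta^2},\qquad r_0=1.$$
Let $r_{i+1}$ be the largest number of the form $r_i/(4n)$, $n\in\mathbb N$, not exceeding $(r_i^{1+\alpha}/R)^\beta$. This threshold is at most $r_i/R$, so rounding loses at most a factor of two. Thus
$$\frac{r_i^{1+\alpha}}{2R}\le r_{i+1}^{1-\alpha}\le\frac{r_i^{1+\alpha}}R. \tag{5}$$
With $\theta_i=\theta r_i^\alpha$, define
$$q(x)=x+\sum_{i=0}^k\theta_ir_i\,\frac{1-\cos(2\pi x/r_i)}{2\pi}.$$
Then $q$ fixes $0$ and $1$, and $0.9\le q'\le1.1$. Also
$$|q'(x)-q'(y)|\le2\pi(k+1)\theta\,|x-y|^\alpha\le0.63\,|x-y|^\alpha .$$
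Hence $q\in\mathcal M^\alpha$.

**A test at each scale.** A *cell of level $i$* is an interval $[nr_i,(n+1)r_i]\subset[0,1]$. Let $x$ be its midpoint and $\ell=r_i/4$. Consider the second difference $2q(x)-q(x-\ell)-q(x+\ell)$.

The term of index $i$ contributes $\theta_ir_i/\pi$. Terms of larger index vanish at all three points. By (5), $\theta_l/r_l$ grows by a factor of at least $R$ at each step. The terms of smaller index therefore contribute, in absolute value, at most
$$2\pi\ell^2\sum_{l<i}\frac{\theta_l}{r_l}\le\frac{\pi\,\theta_ir_i}{8(R-1)} .$$
So the second difference is at least $\theta_i\ell$.

Say that $h$ *misses* the cell if $|h-q|>\theta_i\ell/10$ at one of the three points. Otherwise the second difference of $h$ is at least $0.6\,\theta_i\ell$, and $h(x+\ell)-h(x)\le1.2\,\ell$. In that case
$$\frac{h(x)-h(x-\ell)}{h(x+\ell)-h(x)}\ge1+\frac{\theta_i}2. \tag{6}$$

Put $\eta_i=\theta_i/20$ and $\delta_i=\theta_ir_i/(200k)$. With these parameters, the bound in Lemma 5 equals
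$$e^{\theta_i/10}\,\frac{1+\theta_i/25}{1-\theta_i/25}<1+\frac{\theta_i}2 .$$
Therefore, on a cell that is not missed, hypotheses (i) and (ii) cannot both hold.

**Using up one layer at each scale.** We construct nested cells $I_i$ of level $i$, and sets $S_i$ of size $i$, such that (i) holds for $(I_i,S_i,\eta_i)$. Start from $I_0=[0,1]$ and $S_0=\emptyset$, and stop at the first missed cell. Let $e_i$ be the mean of $|h-q|$ on $I_i$.

If $I_i$ is not missed, then (ii) fails. There are $j\notin S_i$ and an interval $J\subset I_i$ of length $\delta_i$ with $\mu_j(J)\le1$. In particular, $i<k$. Put
$$S_{i+1}=S_i\cup\{j\},\qquad\nu=\sum_{l\in S_{i+1}}\lambda_l\mu_l .$$
Then $\nu(J)\le\eta_i+\Lambda\le2\Lambda$.

By (5), $\delta_i/r_{i+1}\ge8\Lambda/\eta_{i+1}\ge4$. So the number $n$ of cells of level $i+1$ contained in $J$ satisfies
$$n\ge\frac{\delta_i}{2r_{i+1}}\ge\frac{4\Lambda}{\eta_{i+1}} .$$
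Fewer than half of these cells have $\nu$-measure above $2\nu(J)/n$. Fewer than half have error integral above $\frac2n\int_J|h-q|$. Choose $I_{i+1}$ with neither defect. Then
$$\nu(I_{i+1})\le\eta_{i+1},\qquad e_{i+1}\le\frac{4r_i}{\delta_i}\,e_i=\frac{800k}{\theta_i}\,e_i. \tag{7}$$
This continues the construction. It must stop at a missed cell $I_i$ with $i\le k$.

**Conclusion.** Iterating (5) gives $r_k^{1+\alpha}\ge(2R)^{-(\gamma+\dots+\gamma^k)}$. Hence
$$\|h-q\|_\infty\ge\frac{\theta r_i^{1+\alpha}}{40}\ge\frac\theta{40}\,(2R)^{-(\gamma+\dots+\gamma^k)} .$$
Since $R\le Ck^3\Lambda$ and $\theta/40\ge c^k$, the first bound follows.

Now let $\alpha=0$ and $t=\theta r_i/40$. At one of the three test points, $|h-q|>t$. Because $h$ is increasing and $q'\le1.1$, we have $|h-q|\ge0.45\,t$ on an adjacent subinterval of $I_i$ of length $t/2$. So $e_i\ge\theta^2r_i/8000$. By (5) and (7),
$$\|h-q\|_1=e_0\ge\frac{\theta^2}{8000}\Big(\frac{\theta}{1600\,kR}\Big)^k\ge\Big(\frac c{k^5\Lambda}\Big)^k. \qquad∎$$

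### A.4 Proof of Theorem 2

The lower bound is Lemma 6. For the upper bound, put $N=\Lambda/(32k^2)$ and $r=1/N$. We may assume $N\ge2$, since otherwise the claimed bound exceeds one.

By Lemma 3, at the price of an error $N^{-k}$, we may assume that the difference quotients of $q$ lie in $[e^{-L},e^L]$, where $L=k\log N$. Every normalized target of $q$ then has quotients in $[e^{-2L},e^{2L}]$.

**Subdividing one box.** Normalize the box and form its greedy boxes. If both sides of the remainder are less than $r$, merge it with the preceding box. Otherwise keep it, and note that both its sides are at least $re^{-2L}$. Every resulting box has shorter side at most $2r$, so their total area is at most $4r$.

Apply Lemma 4 to their corners. Except for the last two indices, $R_i\le(a_i+b_i)/r$. For the last two, $R_i\le e^{2L}/r$. The interpolant therefore has cost at most
$$\frac2r\sum_i(a_i+b_i)+4\log(1+Ne^{2L})\le8(N+L).$$

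**Iteration.** Start from the unit square, the only box of level $0$, and subdivide every box $k$ times. Let $p_0=\mathrm{id}$. On the base of each box of level $j-1$, let $p_j$ be the interpolant just constructed.

The maps $p_j$ and $p_{j-1}$ agree at the ends of these bases. On each base both have cost at most $8(N+L)$, the latter by restriction. By gluing, $p_j\circ p_{j-1}^{-1}$ is an autonomous layer with Lipschitz constant at most $16(N+L)$. Since
$$16k(N+L)\le32k^2N=\Lambda,$$
the map $p_k$ is represented in $\mathcal Q_k(\Lambda)$.

The boxes of level $k$ have total area at most $(4/N)^k$. The total error is at most $N^{-k}+(4/N)^k\le(5/N)^k$, as required. ∎

### A.5 Proof of Theorem 3

**Lemma 7.** *For every integer $M\ge64$,*
$$E_{4M}(6M\log M)\le M^{-M/8}.$$

*Proof.* A *move* is a member of $\mathcal M$ that is the identity outside finitely many nonoverlapping *active intervals*. On each of these, it fixes the endpoints and consists of two affine pieces with slopes in $[1/M,M]$. The identity is a move.

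**A move is two layers.** Normalize an active interval to $[0,1]$. Let the move send its break point $z$ to $z'$, with slopes $\sigma_1$ and $\sigma_2$. The Möbius map
$$\phi_a(x)=\frac{ax}{1+(a-1)x}$$
multiplies the odds $x/(1-x)$ by $a$. It is the time-one map of $(\log a)\,v(1-v)$, whose Lipschitz constant on $[0,1]$ is $|\log a|$. For $a=\sigma_1/\sigma_2$, it sends $z$ to $z'$.

The move composed with $\phi_a^{-1}$ is a Möbius self-map of each of $[0,z']$ and $[z',1]$. Its derivative is $\sigma_2$ at $0$ and $\sigma_1$ at $1$. On each of these intervals it is thus a rescaled $\phi_b$ with $|\log b|\le\log M$. All the fields involved vanish at the ends of their intervals, so they glue. Every move therefore belongs to $\mathcal Q_2(3\log M)$.

Let $e(q,T)$ be the infimum of the $L^1$ errors of compositions of $T$ moves, and let $e(T)=\sup_qe(q,T)\le1$. With $\omega=M^{-1/8}$, we shall prove
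$$e(T)\le\omega^{T-M}\qquad(T\ge0). \tag{8}$$
The case $T=2M$ gives the lemma.

**Filling free steps.** Consider boxes $B_i$ over a partition of $[0,1]$, with bases $I_i$ and normalized targets $q_i$. Suppose that a sequence of $T$ moves carries each $I_i$ onto $q(I_i)$, and that every move is affine on the current image of every $I_i$.

Call a step *free* for $i$ if that image overlaps no active interval. If there are at least $T_i$ such steps, then
$$e(q,T)\le\sum_i\operatorname{area}(B_i)\,e(q_i,T_i). \tag{9}$$
To see this, insert affine copies of the moves approximating $q_i$ into its free steps, acting on the current image of $I_i$. These insertions preserve all the images, and each step is still a move. In normalized coordinates on $I_i$, the original moves act as the identity. Only the inserted composition remains, which proves (9).

We now prove (8) by induction. It is trivial for $T\le M$. Let $T>M$, and assume it for smaller values.

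**Targets near a corner.** For $q\in\mathcal M$, let $z$ be the solution of $q(z)=1-z$, and put $\tau=\tau(q)=\min(z,1-z)$. Cutting at $z$ gives two boxes of total area at most $2\tau$.

We can carry $z$ to $1-z$ in $s=\lceil2\log_M(1/\tau)\rceil$ moves, each changing the odds of the break point by a factor in $[1/M,M]$. The two slopes of such a move lie on opposite sides of $1$, so both lie in $[1/M,M]$.

If $s\le T-2$, then (9) and the induction hypothesis give
$$e(q,T-2)\le2\tau\,\omega^{T-2-s-M}\le2M^{3/8}\tau^{3/4}\,\omega^{T-M}.$$
Here we used $\omega^{-s}\le\omega^{-1}\tau^{-1/4}$.

If $s>T-2$, then $\tau<\tau':=M^{-(T-2)/2}$. By symmetry, assume $z=1-\tau$. Use $T-2$ moves to carry $1-\tau'$ to $\tau'$. Both $q$ and the resulting map have integral at most $2\tau'$. The error is therefore at most $4\tau'\le(4/M)\,\omega^{T-M}$.

In both cases,
$$e(q,T-2)\le\big(2M^{3/8}\tau(q)^{3/4}+4/M\big)\,\omega^{T-M}. \tag{10}$$

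**General targets.** Form the greedy boxes of $q$ with $r=1/M$, and merge the remainder into the last one. This gives $m\le M$ boxes with all sides at least $r$. The first $m-1$ have total area at most $2r$.

Let the last box have sides $a,b$, area $A=ab$ and normalized target $q_m$. Its part of the graph is covered by two boxes, each with a side at most $r$. One of these contains its lower left corner, and the other its upper right corner. The point defining $\tau(q_m)$ lies in one of them. Hence $\tau(q_m)\min(a,b)\le r$, and so
$$A\,\tau(q_m)^{3/4}\le\big(A\,\tau(q_m)\big)^{3/4}\le M^{-3/4}. \tag{11}$$

Move the interior partition points $x_i$ to $y_i=q(x_i)$ one at a time, keeping all the others in place. First treat those with $y_i<x_i$, from left to right. Then treat those with $y_i>x_i$, from right to left.

Every intermediate configuration consists of an initial segment of the sequence $\min(x_i,y_i)$, followed by a final segment of either $(x_i)$ or $(y_i)$. Its gaps therefore lie in $[r,1]$. So each relocation is a move whose active interval consists of two adjacent gaps. There are fewer than $T$ relocations, and we pad them with identities. Every box then has at least $T-2$ free steps.

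Combining (9), (10), (11) and the induction hypothesis,
$$e(q,T)\le\frac2M\,\omega^{T-2-M}+A\,e(q_m,T-2)\le\Big(2M^{-3/4}+2M^{-3/8}+\frac4M\Big)\omega^{T-M}.$$
The bracket is less than one for $M\ge64$. This proves (8). ∎

**Proof of Theorem 3.** By (1), $\log(1/E_k(\Lambda))\le\Lambda+\log4$. For $k\le\Lambda$, Theorem 2 also gives $\log(1/E_k(\Lambda))\le Ck\log\Lambda$. These two bounds prove the right-hand inequality.

For the left-hand inequality, let $\Lambda$ be large. If $k\le\Lambda^{1/4}$, Theorem 2 gives $E_k(\Lambda)\le\Lambda^{-k/4}$. Otherwise put
$$M=\Big\lfloor\min\Big\{\frac k4,\ \frac{\Lambda}{6\log\Lambda}\Big\}\Big\rfloor .$$
Then $M\ge\Lambda^{1/5}\ge64$, $4M\le k$ and $6M\log M\le\Lambda$. Lemma 7 yields
$$\log\frac1{E_k(\Lambda)}\ge\frac{M\log M}8\ge c\min\{\Lambda,\,k\log\Lambda\}. \qquad∎$$

### A.6 Proof of Theorem 4

The lower bound is Lemma 6. For the upper bound, fix $q\in\mathcal M^\alpha$.

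**Interpolation on a uniform grid.** Let $1/r$ be a positive integer. We construct a regular map $p$ that agrees with $q$ on the grid of spacing $r$ and satisfies
$$\operatorname{Lip}(\log p')\le32\,r^{\alpha-1},\qquad\|p-q\|_\infty\le Cr^{1+\alpha}. \tag{12}$$

Let $m_i$ be the mean of $q'$ on the $i$th cell, and put $\kappa=2r^\alpha\le2$. Then $|\log(m_{i+1}/m_i)|\le\kappa$. On that cell, take $p'=m_ie^\varphi$, where $\varphi$ is affine on each half. Its value is $0$ at the left end and $b$ at the midpoint. At the right end it is $\log(m_{i+1}/m_i)$, or $0$ in the last cell.

For $b=\kappa$, the mean of $e^\varphi$ is at least one by Jensen's inequality. For $b=-7\kappa$, it is at most
$$e^\kappa\,\frac{1-e^{-8\kappa}}{8\kappa}\le\frac{e^\kappa}{1+4\kappa}\le1 .$$
Choose $b\in[-7\kappa,\kappa]$ so that the mean is one. Then $p$ interpolates $q$, and $\log p'$ is continuous with slopes at most $16\kappa/r$ in absolute value. Moreover $|\log p'-\log q'|\le15r^\alpha$ and $q'\le e$. Integrating over one cell gives (12).

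**Choice of scales.** Put $\lambda=\Lambda/k$. We may assume $\lambda\ge128$, since otherwise the claimed bound is trivial for $C\ge128$. Starting from $r_0=1$, choose $r_j$ with $r_{j-1}/r_j\in\mathbb N$ and
$$\Big(\frac{64\,r_{j-1}}\lambda\Big)^\beta\le r_j\le2\Big(\frac{64\,r_{j-1}}\lambda\Big)^\beta\le\Big(\frac{128\,r_{j-1}}\lambda\Big)^\beta .$$
This is possible because the left-hand side is at most $r_{j-1}/2$.

Let $p_j$ be the interpolant with spacing $r_j$, and let $p_0=\mathrm{id}$. The maps $p_j$ and $p_{j-1}$ agree on the grid of spacing $r_{j-1}$. On each of its cells, both have cost at most $32\,r_{j-1}r_j^{\alpha-1}\le\lambda/2$. By gluing, $p_k$ is represented in $\mathcal Q_k(\Lambda)$. Finally,
$$\|p_k-q\|_\infty\le Cr_k^{1+\alpha}\le C\Big(\frac{128k}\Lambda\Big)^{(1+\alpha)(\beta+\dots+\beta^k)} .$$
The exponent is at least one, so the leading constant can be absorbed into the base. ∎
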